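# Optimal PAC-Bayesian Bounds for Learning Partially Observed Linear State-Space Systems with Inputs and Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a PAC-Bayesian bound on the generalization gap of partially observed linear time-invariant (LTI) systems learned from one trajectory. The noise needs only two finite moments for Lipschitz losses, and four for the quadratic loss. The closest earlier bound, due to Petreczky, Al Ahab and Leth, assumes sub-Gaussian noise and has rates $\ln N/\sqrt N$ and $(\ln N)^{3/2}/\sqrt N$ in these two cases. Our bound has rate $1/\sqrt N$ and remains logarithmic in the confidence level. Its leading constant is given by the variance in the central limit theorem, which is optimal for every system. We show that the moment conditions cannot be weakened, and we find the optimal rates when fewer moments exist.

## 1 Introduction

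A PAC-Bayesian bound controls the *generalization gap*, that is, the true error minus the empirical error, for all posterior distributions on a model class at once. A posterior $\rho$ is charged its Kullback–Leibler divergence from a prior $\pi$. Since $\rho$ may depend on the data, one such bound serves many learning algorithms.

System identification is a difficult setting for these bounds. The data form a single dependent trajectory, the state is hidden, and the loss is usually unbounded. For LTI systems with sub-Gaussian noise, Petreczky, Al Ahab and Leth [1, Theorem 3.1 and Corollary 3.2] bound the gap by a multiple of
$$\frac{(\ln N)^r}{\sqrt N}\Big(\mathrm{KL}(\rho\|\pi)+\ln\frac1\delta+C\Big).$$
Here $r=0$ for bounded noise, $r=1$ for Lipschitz losses and $r=3/2$ for the quadratic loss. For unbounded noise, $C$ is exponential in the squared gain of the system. The quadratic case carries a further factor $\sqrt{\ln(1/\delta)}$. These losses come from truncation arguments, which rely on light tails.

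**Contribution.** We improve this theorem in four ways.

1. *Heavy tails.* For the upper bound on the true error, sub-Gaussianity is replaced by a finite second moment (Lipschitz loss) or fourth moment (quadratic loss). The empirical error is not modified, and the confidence term is still $\ln(1/\delta)$.
2. *Rate.* We obtain $r=0$ in every case, with explicit constants that are polynomial in the gain and memory of the system.
3. *Leading constant.* After tuning, the leading term is $\sqrt{2E_\rho v\,(\mathrm{KL}(\rho\|\pi)+\ln(1/\delta))/N}$, where $v$ is the asymptotic variance of the empirical error.
4. *Optimality.* We prove matching lower bounds for the leading term and the moment conditions. If the loss has only $q\in(1,2)$ moments, we obtain the optimal rate $N^{-(1-1/q)}$.

The theorem in [1] also bounds the empirical error by the true error. We prove this reverse bound with the same leading term under an exponential moment condition, which holds for sub-Gaussian noise and cannot be dropped. For heavy tails, clipping the loss restores the reverse bound and gives an oracle inequality.

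**Related work.** PAC-Bayesian bounds for state-space models with bounded noise appear in [2,3]. The bound of [4] allows unbounded noise but is polynomial in $1/\delta$. The follow-up [5] to [1] treats nonlinear systems with bounded signals. Much of this work builds on the forecasting bounds of [6,7]. Identification of linear systems under heavy-tailed noise is studied in [8].

Alquier and Guedj [9] handle dependent heavy-tailed data, using divergences larger than KL and a polynomial dependence on $1/\delta$. Self-normalized inequalities exist for martingales, Markov chains and regenerative processes [10,11,12]. They involve a random normalization, whereas our variance term is deterministic. The Bernstein inequalities for Markov chains in [13,14,15] feature the true variance, but they require summands that are bounded or have tails of exponential type.

Our starting point is a known fact: a sum of *independent nonnegative* variables has a sub-Gaussian lower tail as soon as second moments exist [16]. Meyn [17] found an asymptotic form of this one-sided behavior for Markov chains. Our main technical result is a finite-sample form for dependent data with the exact variance.

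The proof uses martingale approximation [18] and coupling of the noise [19]. It builds an approximate solution of the multiplicative Poisson equation [20], in the manner of the perturbed test function method [21]. The use of $1+x+x^2/2$ in place of the exponential goes back to Catoni [22].

**Paper outline.** Section 2 describes the learning problem, Section 3 states the results, and Section 4 discusses them. All proofs are in the appendices.

## 2 Problem formulation

### 2.1 Notation and terminology

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $x^\pm=\max\{\pm x,0\}$. Probability and expectation over the data are $\mathbf P$ and $\mathbf E$, and $\|X\|_m=(\mathbf E|X|^m)^{1/m}$. A matrix is *Schur* if its spectral radius is less than one.

The parameter set $\Theta\subseteq\mathbb R^{n_\theta}$ is Borel. Priors and posteriors are probability measures on $\Theta$, with or without densities. Averaging over $\theta\sim\rho$ is denoted by $E_\rho$. The set $\mathcal M_\pi$ consists of all $\rho$ with $\mathrm{KL}(\rho\|\pi)<\infty$. An inequality with an infinite right-hand side is regarded as true.

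### 2.2 Problem formulation

We use the model of [1] under weaker assumptions.

**Assumption 2.1 (Data generator).** The output $y$ and the input $u$ are the stationary solution of
$$x(t+1)=A_gx(t)+K_ge_g(t),\qquad \begin{bmatrix}y(t)\\u(t)\end{bmatrix}=C_gx(t)+e_g(t),\qquad t\in\mathbb Z.$$
The matrix $A_g$ is Schur. The noise $e_g$ is i.i.d. and integrable, and need not be centered.

Thus $(y(t),u(t))=\sum_{k\ge0}\alpha_g(k)e_g(t-k)$, where $\alpha_g(0)=I$ and $\alpha_g(k)=C_gA_g^{k-1}K_g$ for $k\ge1$. Let $w$ be either $u$ or the stacked process $(y,u)$.

**Assumption 2.2 (Predictors).** The predictor with parameter $\theta$ is
$$\hat x(t+1)=\hat A_\theta\hat x(t)+\hat B_\theta w(t),\qquad \hat x(0)=0,\qquad \hat y_\theta(t|0)=\hat C_\theta\hat x(t)+\hat D_\theta w(t).$$
The matrices are measurable in $\theta$, each $\hat A_\theta$ is Schur, and $\hat D_\theta w(t)$ does not involve $y(t)$.

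Put $\alpha_\theta(0)=\hat D_\theta$ and $\alpha_\theta(k)=\hat C_\theta\hat A_\theta^{k-1}\hat B_\theta$ for $k\ge1$. Then $\hat y_\theta(t|0)=\sum_{k=0}^t\alpha_\theta(k)w(t-k)$. Summing over all $k\ge0$ instead gives the steady-state prediction $\hat y_\theta(t)$.

**Assumption 2.3 (Loss).** The loss satisfies $\ell\ge0$ and $\ell(y,y)=0$, and it is of one of two types.

- *Lipschitz:* $|\ell(y,\hat y)-\ell(y',\hat y')|\le L_\ell(|y-y'|+|\hat y-\hat y'|)$. We then set $p=1$.
- *Quadratic:* $\ell(y,\hat y)=|y-\hat y|^2$. We then set $p=2$ and $L_\ell=1$.

In both cases $\ell^{1/p}$ is $L_\ell$-Lipschitz. Assumptions 2.1–2.3 are in force throughout. The *true error* and the *empirical error* are
$$\mathcal L(\theta)=\mathbf E\,\ell(y(t),\hat y_\theta(t)),\qquad \hat{\mathcal L}_N(\theta)=\frac1N\sum_{t=0}^{N-1}\ell(y(t),\hat y_\theta(t|0)).$$

**Noise conditions.** For $\sigma>0$ and $q\in(1,2]$ we consider
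$$(\mathrm M_q):\ \ \mathbf E|e_g(0)|^{pq}\le\sigma^{pq},\qquad\qquad(\mathrm{Exp}):\ \ \mathbf E\exp\big(2|e_g(0)|^p/\sigma^p\big)\le2 .$$
Since $e^{2x}\ge1+2x^2$ for $x\ge0$, (Exp) implies $(\mathrm M_2)$. Sub-Gaussian noise satisfies (Exp) with $\sigma$ a universal multiple of its sub-Gaussian norm. For Lipschitz losses, sub-exponential noise also satisfies (Exp).

### 2.3 Constants used in the bounds

**Definition 2.4.** Let
$$b_\theta(k)=|\alpha_g(k)|+\sum_{l=0}^k|\alpha_\theta(l)|\,|\alpha_g(k-l)|,\qquad G_e(\theta)=\sum_{k\ge0}b_\theta(k).$$
By stability, we can fix measurable $H(\theta)>0$ and $\gamma(\theta)\in(0,1)$ such that
$$L_\ell\, b_\theta(k)\le H(\theta)\,(1-\gamma(\theta))\,\gamma(\theta)^k\qquad\text{for all }k\ge0.$$
Define
$$\tau(\theta)=\frac1{1-\gamma(\theta)},\qquad R(\theta)=25\,\tau(\theta)\,\big(H(\theta)\sigma\big)^p,\qquad R_*=\sup_{\theta\in\Theta}R(\theta).$$

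Here $G_e(\theta)$ is the gain used in [1], $H$ bounds $L_\ell G_e$, and $\tau$ is a memory length. Under the uniform stability assumption of [1], $H$ and $\gamma$ can be chosen independent of $\theta$, so $R_*<\infty$.

**Lemma 2.5 (Asymptotic variance).** Under $(\mathrm M_2)$ the limit $v(\theta)=\lim_{N\to\infty}N\operatorname{Var}\hat{\mathcal L}_N(\theta)$ exists, and $\sqrt N(\mathcal L(\theta)-\hat{\mathcal L}_N(\theta))$ converges in law to $\mathcal N(0,v(\theta))$. Moreover,
$$v(\theta)\le8^{p-1}\big(L_\ell G_e(\theta)\sigma\big)^{2p}\le R(\theta)^2.$$

## 3 Main result

**Theorem 3.1 (Main result).** Fix a prior $\pi$, a sample size $N\ge1$ and $\delta\in(0,1)$. Consider either of the following cases.

- **Bound on the true error:** $(\mathrm M_2)$ holds, $\epsilon=1$ and $\lambda>0$.
- **Reverse bound:** (Exp) holds, $\epsilon=-1$ and $0<\lambda\le N/(4R_*)$.

Then, with probability at least $1-\delta$, every $\rho\in\mathcal M_\pi$ satisfies
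$$\epsilon\,E_\rho\big[\mathcal L-\hat{\mathcal L}_N\big]\le\frac{\mathrm{KL}(\rho\|\pi)+\ln(1/\delta)}{\lambda}+E_\rho\Big[\frac{\lambda v}{2N}+\frac{\lambda^2R^3}{N^2}+\frac RN\Big].\tag{1}$$

Both cases apply under the assumptions of [1, Theorem 3.1]. The first case needs neither light tails nor stability that is uniform in $\theta$.

**Intuition behind the proof.** A large noise value can raise the empirical error by an arbitrary amount. It can lower it only a little, because the loss is nonnegative and the system forgets the disturbance. The usual martingale argument misses this, since the martingale increments may have no exponential moment.

We therefore never exponentiate those increments. We replace the conditional moment generating function of the future losses by its second-order Taylor polynomial, and we add a third-order multiple of a Lyapunov function. Nonnegativity of the loss makes the Taylor error no larger than a constant times this added term, and the negative drift of the Lyapunov function absorbs it. The second-order terms telescope to the exact variance.

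**Interpretation and rates.** As usual, choosing $\lambda$ of order $\sqrt N$ gives an explicit rate. A union bound lets $\lambda$ depend on the posterior.

**Corollary 3.2.** Assume $(\mathrm M_2)$ and $R_*<\infty$. Write $K=\mathrm{KL}(\rho\|\pi)+\ln(1/\delta)$. Each of the following statements holds with probability at least $1-\delta$.

(a) For all $\rho\in\mathcal M_\pi$,
$$E_\rho[\mathcal L-\hat{\mathcal L}_N]\le\frac{R_*(K+3)}{\sqrt N}.$$

(b) For all $\rho\in\mathcal M_\pi$ with $E_\rho v>0$, and with $k=\lceil2KR_*^2/E_\rho v\rceil$,
$$E_\rho[\mathcal L-\hat{\mathcal L}_N]\le\Big(1+\frac{\ln(3k)}K\Big)\sqrt{\frac{2K\,E_\rho v}N}+\frac{2kR_*}N.$$

If (Exp) holds and $N\ge16$, then (a) also holds for $E_\rho[\hat{\mathcal L}_N-\mathcal L]$.

The next theorem allows fewer moments. It also recovers the reverse bound for heavy tails. Let $\hat{\mathcal L}^M_N$ be the empirical error for the clipped loss $\min\{\ell,M\}$.

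**Theorem 3.3 (Fewer moments).** Assume $(\mathrm M_q)$ for some $q\in(1,2]$, and fix $\pi$, $N$ and $\delta$.

(a) For $\epsilon=1$ and any $\lambda>0$, with probability at least $1-\delta$, every $\rho\in\mathcal M_\pi$ satisfies
$$\epsilon\,E_\rho[\mathcal L-\hat{\mathcal L}_N]\le\frac{\mathrm{KL}(\rho\|\pi)+\ln(1/\delta)}\lambda+E_\rho\Big[6R^q\Big(\frac\lambda N\Big)^{q-1}+\frac RN\Big].\tag{2}$$

(b) Suppose that $\tau$ does not depend on $\theta$, that $0<\lambda\le N/(4R_*)$, and that $M=N/(2\lambda\tau)$. Then (a) holds for each $\epsilon\in\{-1,1\}$ with $\hat{\mathcal L}_N^M$ in place of $\hat{\mathcal L}_N$. The true error $\mathcal L$ remains unclipped.

For a fixed $K>0$, take $\lambda=N^{1-1/q}K^{1/q}/R_*$ in (a). The gap is then at most $7R_*(K/N)^{1-1/q}+R_*/N$ for all posteriors with $\mathrm{KL}(\rho\|\pi)+\ln(1/\delta)\le K$.

**Corollary 3.4 (Oracle bound).** In the setting of Theorem 3.3(b), let $\hat\rho$ be the Gibbs posterior, with $d\hat\rho/d\pi\propto\exp(-\lambda\hat{\mathcal L}_N^M)$. With probability at least $1-2\delta$,
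$$E_{\hat\rho}\mathcal L\le\inf_{\rho\in\mathcal M_\pi}\Big\{E_\rho\mathcal L+2\,\frac{\mathrm{KL}(\rho\|\pi)+\ln(1/\delta)}\lambda\Big\}+12R_*^q\Big(\frac\lambda N\Big)^{q-1}+\frac{2R_*}N.$$

For example, let $q=2$, let $\pi$ be uniform on a closed ball $\Theta$, and let $\mathcal L$ be Lipschitz in $\theta$. Take $\lambda=\sqrt{N\ln N}/R_*$, and take $\rho$ uniform on a ball of radius $1/N$ in $\Theta$ that contains a minimizer of $\mathcal L$. Then $E_{\hat\rho}\mathcal L-\min\mathcal L=O(\sqrt{\ln N/N})$. The oracle bounds of [1, Corollary 3.4] have rate $(\ln N)^{r+1}/\sqrt N$ and need sub-Gaussian noise.

We finish with lower bounds. The *memoryless model* has a scalar i.i.d. output $y$ with $\mathbf E|y(0)|^p<\infty$, input $u=0$, the single predictor $\hat y=0$, and loss $|y-\hat y|^p$.

**Theorem 3.5 (Optimality).**

(a) *Variance.* Take any generator satisfying $(\mathrm M_2)$, any $\theta$ and any $c>0$. Suppose that for all $a>0$ and $\delta\in(0,1)$, with $\lambda=a\sqrt N$ and $N$ large,
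$$\mathbf P\Big(\mathcal L(\theta)-\hat{\mathcal L}_N(\theta)>\frac{\ln(1/\delta)}\lambda+\frac{\lambda c}{2N}+o(N^{-1/2})\Big)\le\delta.$$
Then $c\ge v(\theta)$.

(b) *Divergence.* For $p\in\{1,2\}$, $\eta\in(0,1)$ and all large $m$, there are a generator with bounded noise, $m$ predictors with a common variance $v>0$, and a prior $\pi$ with the following property. For all large $N$, with probability at least $1-\eta$, some $\rho$ has
$$\mathrm{KL}(\rho\|\pi)=\ln m\qquad\text{and}\qquad E_\rho[\mathcal L-\hat{\mathcal L}_N]\ge(1-\eta)\sqrt{2v\ln m/N}.$$

(c) *Necessity of $(\mathrm M_2)$.* In the memoryless model, suppose that some $c>0$ satisfies $\mathbf P\big(\mathcal L-\hat{\mathcal L}_N>c(1+\ln(1/\delta))/\sqrt N\big)\le\delta$ for all $N$ and $\delta$. Then $\mathbf E|y(0)|^{2p}<\infty$.

(d) *Necessity of (Exp).* In the memoryless model, suppose that some $N$ and $c>0$ satisfy $\mathbf P\big(\hat{\mathcal L}_N-\mathcal L>c(1+\ln(1/\delta))\big)\le\delta$ for all $\delta$. Then (Exp) holds for some $\sigma$.

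(e) *Rate under $(\mathrm M_q)$.* If $N\ge\ln(1/\delta)$, there is a memoryless model satisfying $(\mathrm M_q)$ with $\sigma=1$ in which $\mathcal L-\hat{\mathcal L}_N\ge(\ln(1/\delta)/(2N))^{1-1/q}$ with probability greater than $\delta$.

## 4 Discussion on the bound and conclusions

The table compares the bounds on the generalization gap.

| Noise and loss | Rate in [1] | Rate here |
|---|---|---|
| Bounded noise | $1/\sqrt N$ | $1/\sqrt N$, optimal constant |
| Sub-Gaussian, Lipschitz loss | $\ln N/\sqrt N$ | $1/\sqrt N$, optimal constant |
| Sub-Gaussian, quadratic loss | $(\ln N)^{3/2}/\sqrt N$ | $1/\sqrt N$, optimal constant |
| $2p$ moments | not covered | $1/\sqrt N$, optimal constant |
| $pq$ moments, $1<q<2$ | not covered | $N^{-(1-1/q)}$, optimal rate |

For $\lambda$ of order $\sqrt N$, the constant $R$ enters (1) only at order $1/N$. To leading order, the system and the noise therefore matter only through $v(\theta)$.

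Linearity is used only to verify (A.1) and (A.2) below. The proofs apply unchanged to any causal time-invariant generator and predictors that map zero noise to zero signals and satisfy these two inequalities.

As in [1], evaluating the bound requires upper bounds on quantities of the unknown generator. We have not optimized the factor 25 or the powers of $\tau$ in the lower-order terms. For bounded noise and small $N$, earlier bounds may therefore be numerically smaller. Our optimality claims concern the generalization gap. Under curvature assumptions, the excess error can decay faster than in Corollary 3.4.

## Appendix A. Proofs of Section 2

### A.1 Normalization

Fix $\theta$ and assume $(\mathrm M_q)$. Under (Exp) we take $q=2$. About the loss we use only that $\ell^{1/p}$ is nonnegative, $L_\ell$-Lipschitz and zero at the origin. Everything in Appendices A and B therefore also applies to a clipped loss.

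Put $\xi_j=e_g(j)/\sigma$, so that $\|\xi_j\|_{pq}\le1$, and put $B=(H\sigma)^p$. Define
$$f_t=\frac{\ell(y(t),\hat y_\theta(t|0))}B,\qquad\bar f_t=\frac{\ell(y(t),\hat y_\theta(t))}B,\qquad S=\sum_{t=0}^{N-1}f_t,\qquad\mu=\mathbf E\bar f_0.$$
We regard $f_t$ and $\bar f_t$ as functions of the sequence $\xi$. Let
$$\beta_k=\frac{L_\ell b_\theta(k)}H,\qquad\beta=\sum_{k\ge0}\beta_k\le1,\qquad r_j(\xi)=(1-\gamma)\sum_{k\ge0}\gamma^k|\xi_{j-k}|,\qquad\omega_j=\max\{1,r_j\}^p.$$
Then $\|r_j\|_{pq}\le1$.

The convolution formulas of Section 2.2 give
$$\big|f_t(\xi)^{1/p}-f_t(\xi')^{1/p}\big|\le\sum_{k\ge0}\beta_k|\xi_{t-k}-\xi'_{t-k}|\le r_t(\xi-\xi'),\tag{A.1}$$
and the same holds for $\bar f_t$. Since $\hat y_\theta(t)-\hat y_\theta(t|0)=\sum_{l>t}\alpha_\theta(l)w(t-l)$, they also give
$$\big|f_t^{1/p}-\bar f_t^{1/p}\big|\le\sum_{k>t}\beta_k|\xi_{t-k}|\le\gamma^{t+1}r_{-1}.\tag{A.2}$$

Taking $\xi'=0$ in (A.1) shows that $0\le f_t,\bar f_t\le r_t^p$. In particular $\mathbf Ef_t\le1$ and $\mu\le1$. We shall repeatedly use
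$$|a^p-b^p|=(a+b)^{p-1}|a-b|\qquad(a,b\ge0,\ p\in\{1,2\}).\tag{A.3}$$
By (A.2), (A.3) and Hölder's inequality, $\|f_t-\bar f_t\|_q\le2\gamma^{t+1}$. Hence
$$\Big\|S-\sum_{t=0}^{N-1}\bar f_t\Big\|_q\le2\tau,\qquad|\mathbf ES-N\mu|\le2\tau.\tag{A.4}$$

### A.2 Coupling estimates

Let $\mathcal F_j$ be generated by $(\xi_i)_{i\le j}$, and write $\mathbf E_j=\mathbf E[\,\cdot\,|\mathcal F_j]$. For a sign $\epsilon$, define
$$X_t=\epsilon(\mathbf Ef_t-f_t),\qquad U_j=\sum_{t=j+1}^{N-1}\mathbf E_jX_t,\qquad D_j=X_j+U_j-U_{j-1}=\sum_{t=j}^{N-1}(\mathbf E_j-\mathbf E_{j-1})X_t.$$
Here $U_j$ is defined for $-1\le j\le N-1$, and $D_j$ for $0\le j\le N-1$. We have $|X_j|\le\omega_j$ and $\sum_tX_t=U_{-1}+\sum_jD_j$.

When $q=2$, also put
$$v_j=\mathbf ED_j^2,\qquad W_j=\sum_{t=j+1}^{N-1}\big(\mathbf E_jD_t^2-v_t\big).$$
Orthogonality of martingale differences and the tower property give
$$\operatorname{Var}S=\mathbf EU_{-1}^2+\sum_{j=0}^{N-1}v_j,\qquad\mathbf E_{j-1}[D_j^2+W_j]=W_{j-1}+v_j.\tag{A.5}$$

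**Lemma A.1.** Under $(\mathrm M_q)$ we have $|U_j|\le4\tau\omega_j$. If $q=2$, then also
$$v_j\le8^{p-1}\beta^{2p}\le8,\qquad-24\tau^2\omega_j\le W_j\le40\tau^3\omega_j^2.$$

*Proof.* **Bound on $U_j$.** Obtain $\xi'$ from $\xi$ by replacing all coordinates $i\le j$ with independent copies. Then $\xi'$ has the law of $\xi$ and is independent of $\mathcal F_j$. Write $\|Y\|_{m,j}=(\mathbf E_j|Y|^m)^{1/m}$. For $t>j$, Minkowski's inequality gives
$$\|r_t(\xi)\|_{pq,j}\le\max\{1,r_j\},\qquad\|r_t(\xi')\|_{pq,j}\le1,\qquad\|r_t(\xi-\xi')\|_{pq,j}\le\gamma^{t-j}(r_j+1).$$
By (A.1), (A.3) and Hölder's inequality,
$$\|f_t(\xi)-f_t(\xi')\|_{q,j}\le4\omega_j\gamma^{t-j}.\tag{A.6}$$
Since $\mathbf E_jf_t(\xi')=\mathbf Ef_t$, summing over $t$ proves the bound on $U_j$.

**Bound on $v_j$.** Obtain $\xi''$ from $\xi$ by resampling only $\xi_j$, and let $\mathbf E^{(j)}$ integrate out only $\xi_j$. Then $(\mathbf E_j-\mathbf E_{j-1})f_t=\mathbf E_j[f_t-\mathbf E^{(j)}f_t]$. Therefore
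$$\|(\mathbf E_j-\mathbf E_{j-1})f_t\|_2\le\|f_t-\mathbf E^{(j)}f_t\|_2=2^{-1/2}\|f_t(\xi)-f_t(\xi'')\|_2.$$
For $p=1$ this is at most $\beta_{t-j}$, because $\|\xi_j-\xi_j''\|_2\le\sqrt2$. For $p=2$ it is at most $\sqrt8\,\beta\beta_{t-j}$, because $\|f_t^{1/2}\|_4\le\beta$ and $\|\xi_j-\xi_j''\|_4\le2$. Summing over $t\ge j$ proves the bound on $v_j$.

**Bounds on $W_j$.** Let $t>j$, and let $\mathcal G_t$ be generated by $\mathcal F_t$ and the copies used in $\xi'$. Then
$$D_t(\xi)-D_t(\xi')=\big(\mathbf E[\,\cdot\,|\mathcal G_t]-\mathbf E[\,\cdot\,|\mathcal G_{t-1}]\big)\sum_{i=t}^{N-1}\big(X_i(\xi)-X_i(\xi')\big).$$
This difference of conditional expectations is a contraction for $\|\cdot\|_{2,j}$, since $\mathcal F_j\subseteq\mathcal G_{t-1}$. Also $\|D_t(\xi')\|_{2,j}=\sqrt{v_t}$. Thus (A.6) gives
$$\Big|\sqrt{\mathbf E_jD_t^2}-\sqrt{v_t}\Big|\le\Delta_t:=4\tau\omega_j\gamma^{t-j}.$$
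Using $a^2-b^2=2b(a-b)+(a-b)^2$ and $\sqrt{v_t}\le3$, we obtain
$$-6\Delta_t\le\mathbf E_jD_t^2-v_t\le6\Delta_t+\Delta_t^2.$$
The claim follows from $\sum_t\Delta_t\le4\tau^2\omega_j$ and $\sum_t\Delta_t^2\le16\tau^3\omega_j^2$. ∎

The lower bound on $W_j$ is linear in $\omega_j$. This is what will let us avoid a third moment of the loss.

### A.3 Proof of Lemma 2.5

Put $\bar U_j=\sum_{t>j}(\mathbf E_j\bar f_t-\mu)$ and $\bar D_j=\bar f_j-\mu+\bar U_j-\bar U_{j-1}$. The proof of Lemma A.1 applies to $\bar f_t$ and gives
$$|\bar U_j|\le4\tau\omega_j,\qquad\bar v:=\mathbf E\bar D_0^2\le8^{p-1}\beta^{2p}.$$
Since $\mathbf E\omega_j^2\le2$, we have $\|\bar U_j\|_2\le6\tau$. Telescoping and (A.4) yield
$$\Big\|S-N\mu-\sum_{j=0}^{N-1}\bar D_j\Big\|_2\le14\tau.\tag{A.7}$$

The $\bar D_j$ are stationary, ergodic, square integrable martingale differences. For any such sequence, $N^{-1/2}\sum_{j=0}^{N-1}\bar D_j$ converges in law to $\mathcal N(0,\mathbf E\bar D_0^2)$ [23]. Hence (A.7) proves both limit statements, with $v(\theta)=B^2\bar v$. The bounds on $v(\theta)$ follow from $H\beta=L_\ell G_e(\theta)$ and $\beta\le1$. ∎

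## Appendix B. Proof of Theorem 3.1

Set $s=\lambda B/N$ and
$$\Lambda(s)=\ln\mathbf Ee^{\epsilon s(N\mu-S)}=\ln\mathbf Ee^{\epsilon\lambda(\mathcal L(\theta)-\hat{\mathcal L}_N(\theta))}.$$
The condition $\lambda\le N/(4R(\theta))$ is equivalent to
$$s\le\frac1{100\tau}.\tag{B.1}$$
We assume (B.1) in Sections B.1 and B.2.

### B.1 A Lyapunov function

We treat three settings. The second is needed only in Appendix C.

- **(I)** $(\mathrm M_q)$ holds and $\epsilon=1$.
- **(II)** $(\mathrm M_q)$ holds, $\epsilon=-1$, and $f_t\le1/(2\tau s)$ for all $t$.
- **(III)** (Exp) holds and $\epsilon=-1$.

Define
$$V_j=\begin{cases}1+(1-\gamma)\sum_{k\ge0}\gamma^k|\xi_{j-k}|^{pq}&\text{in (I) and (II)},\\[3pt] e^{m_j},\ \text{ where } m_j=(1-\gamma)\sum_{k\ge0}\gamma^k|\xi_{j-k}|^p,&\text{in (III)}.\end{cases}$$

**Lemma B.1.** In all three settings, $\omega_j\le V_j$, $\mathbf EV_j\le2$, and
$$\mathbf E_{j-1}\big[e^{sX_j^+}V_j\big]\le\Big(1-\frac1{2\tau}\Big)V_{j-1}+\frac4\tau.\tag{B.2}$$
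Moreover, $\omega_j^q\le V_j$ in (I) and (II), and $\omega_j^3\le2V_j$ in (III).

*Proof.* Write $a=1/\tau=1-\gamma$.

In (I) and (II), Jensen's inequality gives $\omega_j^q\le V_j$, and $(\mathrm M_q)$ gives $\mathbf EV_j\le2$. In both settings $sX_j^+\le a/2$. In (I) this follows from $f_j\ge0$, which implies $X_j\le1$. Hence
$$\mathbf E_{j-1}[e^{sX_j^+}V_j]\le e^{a/2}\big((1-a)V_{j-1}+2a\big).$$
Now (B.2) follows from $e^{a/2}\le(1-a/2)^{-1}\le2$ and $1-a\le(1-a/2)^2$.

In (III), Jensen's inequality gives $X_j^+\le f_j\le r_j^p\le m_j$ and $\mathbf EV_j\le\mathbf Ee^{|\xi_0|^p}\le2$. The bounds on $\omega_j$ follow from $\max\{1,m\}\le e^m$ and $\max\{1,m\}^3\le2e^m$ for $m\ge0$.

Next, $m_j=(1-a)m_{j-1}+a|\xi_j|^p$ and $(1+s)(1-a)\le1-a/2$. By Jensen's inequality, $\mathbf Ee^{(1+s)a|\xi_j|^p}\le2^a$. The weighted arithmetic-geometric mean inequality then gives
$$\mathbf E_{j-1}e^{(1+s)m_j}\le V_{j-1}^{1-a/2}\,4^{a/2}\le(1-a/2)V_{j-1}+2a.$$
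This implies (B.2). ∎

**Lemma B.2.** Let $h_{-1},\dots,h_{N-1}$ be adapted, with $h_{N-1}\ge1$ and $|h_j|\le cV_j$ for some constant $c$. Suppose that constants $\kappa_j\ge0$ satisfy
$$\mathbf E_{j-1}[e^{sX_j}h_j]\le(1+\kappa_j)h_{j-1},\qquad0\le j\le N-1.\tag{B.3}$$
Then
$$\ln\mathbf Ee^{s\sum_tX_t}\le\mathbf Eh_{-1}-1+\sum_{j=0}^{N-1}\kappa_j.$$

*Proof.* Let $Z_j=\exp(s\sum_{t=0}^jX_t)$ and $Z_{-1}=1$. By (B.2), $\mathbf E[Z_jV_j]\le5\,\mathbf E[Z_{j-1}V_{j-1}]$, so every $Z_jh_j$ is integrable. Multiplying (B.3) by $Z_{j-1}$, taking expectations and iterating gives
$$0<\mathbf EZ_{N-1}\le\mathbf E[Z_{N-1}h_{N-1}]\le\mathbf Eh_{-1}\prod_j(1+\kappa_j).$$
Take logarithms and use $\ln x\le x-1$. ∎

**Lemma B.3.** If $N<\tau$, then $\Lambda(s)\le2\tau s$ in all three settings.

*Proof.* In (I), $\Lambda(s)\le sN\mu\le sN$. In (II), $sS\le1/2$, so $\mathbf Ee^{sS}\le1+2s\,\mathbf ES\le1+2sN$. In (III), convexity gives $e^{sS}\le N^{-1}\sum_tV_t^{sN}$. As $sN\le1$, Jensen's inequality yields $\mathbf Ee^{sS}\le2^{sN}$. In the last two settings we also use $\mu\ge0$. ∎

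### B.2 The moment generating function

The following is the key estimate.

**Lemma B.4.** In setting (I) with $q=2$, and in setting (III),
$$\ln\mathbf Ee^{s\sum_tX_t}\le\frac{s^2}2\operatorname{Var}S+(2400N+1000\tau)\,\tau^3s^3.$$

*Proof.* Let $\phi(x)=1+x+x^2/2$ and define
$$h_j=\phi(sU_j)+\frac{s^2}2W_j+500\tau^4s^3V_j.$$
We verify the hypotheses of Lemma B.2.

**Step 1: a pointwise inequality.** Since $(e^{-x}\phi(x))'=-x^2e^{-x}/2$, all real $x$ and $d$ satisfy
$$e^d\phi(x)-\phi(x+d)=\frac12\int_0^de^{d-z}(x+z)^2\,dz.$$
The right-hand side is nonpositive when $d\le0$. For real $b$ we also have $(e^d-1)b\le e^{d^+}(d^+b^++d^-b^-)$, as one checks for each sign of $d$. Consequently
$$e^d\big(\phi(x)+b\big)\le\phi(x+d)+b+e^{d^+}\Big[\tfrac12d^+(|x|+d^+)^2+d^+b^++d^-b^-\Big].\tag{B.4}$$

**Step 2: the error term.** Apply (B.4) with $d=sX_j$, $x=sU_j$ and $b=s^2W_j/2$. Let $\zeta_j=1$ in (I) and $\zeta_j=\omega_j$ in (III). In both settings,
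$$X_j^+\le\zeta_j\le\omega_j,\qquad X_j^-\le\omega_j,\qquad\omega_j^2\le\zeta_j\omega_j^2\le2V_j.$$
By Lemma A.1, the bracket in (B.4) is at most
$$\frac{s^3}2\Big(25\tau^2\zeta_j\omega_j^2+40\tau^3\zeta_j\omega_j^2+24\tau^2\omega_j^2\Big)\le100\tau^3s^3V_j.$$
Since $X_j+U_j=U_{j-1}+D_j$, it follows that
$$e^{sX_j}h_j\le\phi(sU_{j-1}+sD_j)+\frac{s^2}2W_j+(500\tau^4+100\tau^3)\,s^3e^{sX_j^+}V_j.$$

**Step 3: conditional expectation.** Because $\phi$ is quadratic and $\mathbf E_{j-1}D_j=0$,
$$\mathbf E_{j-1}\phi(sU_{j-1}+sD_j)=\phi(sU_{j-1})+\frac{s^2}2\mathbf E_{j-1}D_j^2.$$
Combine this with (A.5) and (B.2), and note that
$$(500\tau^4+100\tau^3)\Big(1-\frac1{2\tau}\Big)\le500\tau^4-150\tau^3.$$
We obtain
$$\mathbf E_{j-1}[e^{sX_j}h_j]\le h_{j-1}+\kappa_j-150\tau^3s^3V_{j-1},\qquad\kappa_j:=\frac{s^2}2v_j+2400\tau^3s^3.\tag{B.5}$$

By (B.1) and Lemma A.1,
$$\kappa_j\le28\tau^2s^2,\qquad1-h_{j-1}\le(4\tau s+12\tau^2s^2)\,\omega_{j-1}\le5\tau s\,V_{j-1}.$$
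Hence $\kappa_j(1-h_{j-1})\le140\tau^3s^3V_{j-1}$. Together with (B.5), this proves (B.3).

**Step 4: the end points.** Lemma A.1 and $\omega_j^2\le2V_j$ show that $|h_j|\le cV_j$ for some $c$. Since $U_{N-1}=W_{N-1}=0$, we have $h_{N-1}\ge1$. Since $\mathbf EU_{-1}=\mathbf EW_{-1}=0$,
$$\mathbf Eh_{-1}-1\le\frac{s^2}2\mathbf EU_{-1}^2+1000\tau^4s^3.$$
Lemma B.2 and (A.5) complete the proof. ∎

### B.3 Conclusion of the proof

We claim that, in both cases of the theorem,
$$\Lambda(s)\le\frac{Ns^2\bar v}2+N(25\tau s)^3+25\tau s.\tag{B.6}$$

If (B.1) fails, then $\epsilon=1$, and $S\ge0$ gives $\Lambda(s)\le sN\le10^4\tau^2Ns^3$. If (B.1) holds and $N<\tau$, we use Lemma B.3.

It remains to treat the case where (B.1) holds and $N\ge\tau$. By (A.7), $\sqrt{\operatorname{Var}S}\le\sqrt{N\bar v}+14\tau$. Using $\sqrt{\bar v}\le3$ and $2s^2\sqrt N\le Ns^3+s$, we get
$$\frac{s^2}2\operatorname{Var}S\le\frac{Ns^2\bar v}2+42\tau s^2\sqrt N+98\tau^2s^2\le\frac{Ns^2\bar v}2+21\tau Ns^3+22\tau s.$$
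By (A.4), $\Lambda(s)\le\ln\mathbf Ee^{s\sum_tX_t}+2\tau s$. Lemma B.4 therefore gives
$$\Lambda(s)\le\frac{Ns^2\bar v}2+3421\tau^3Ns^3+24\tau s,$$
which proves (B.6).

In the original units, the right-hand side of (B.6) equals $\lambda c(\theta)$, where
$$c=\frac{\lambda v}{2N}+\frac{\lambda^2R^3}{N^2}+\frac RN.$$
Put $F=\lambda\big(\epsilon(\mathcal L-\hat{\mathcal L}_N)-c\big)$. Then $\mathbf Ee^{F(\theta)}\le1$ for every $\theta$. By Tonelli's theorem and Markov's inequality, $E_\pi e^F\le1/\delta$ with probability at least $1-\delta$.

The Donsker–Varadhan inequality (see [24]) states that $E_\rho F\le\mathrm{KL}(\rho\|\pi)+\ln E_\pi e^F$ whenever both terms on the right are finite. Applying it on this event and dividing by $\lambda$ gives (1). ∎

## Appendix C. Proofs of Theorem 3.3 and the corollaries

### C.1 Proof of Theorem 3.3

We first show that, in settings (I) and (II) and under (B.1),
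$$\Lambda(s)\le140\tau Ns^q+2\tau s.\tag{C.1}$$
By Lemma B.3 we may assume $N\ge\tau$.

For $d\le1$ we have $e^d-1-d\le\min\{d^2,|d|\}\le|d|^q$ and $|e^d-1|\le e^{d^+}|d|^{q-1}$. Hence, for all real $x$,
$$e^d(1+x)\le1+x+d+e^{d^+}|d|^{q-1}(|d|+|x|).$$
Take $d=sX_j\le1/2$ and $x=sU_j$. By Lemmas A.1 and B.1, the last term is at most $5\tau s^qe^{sX_j^+}V_j$.

Define $h_j=1+sU_j+20\tau^2s^qV_j$ and $\kappa=100\tau s^q$. Using $\mathbf E_{j-1}[X_j+U_j]=U_{j-1}$ and (B.2), we obtain
$$\mathbf E_{j-1}[e^{sX_j}h_j]\le h_{j-1}+\kappa-5\tau s^qV_{j-1}.$$
Also $1-h_{j-1}\le4\tau sV_{j-1}\le V_{j-1}/25$, so $\kappa(1-h_{j-1})\le4\tau s^qV_{j-1}$. Thus (B.3) holds. Since $\mathbf Eh_{-1}\le1+40\tau^2s^q$, Lemma B.2 and (A.4) give (C.1).

In setting (I), (C.1) also holds when (B.1) fails, because then
$$\Lambda(s)\le sN\le(100\tau)^{q-1}Ns^q\le100\tau Ns^q.$$

Next we pass to the original units. Since $(25\tau)^q\ge25\tau$,
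$$142\tau Ns^q+2\tau s\le\lambda\Big(6R^q\Big(\frac\lambda N\Big)^{q-1}+\frac RN\Big).\tag{C.2}$$
Part (a) follows from (C.1), (C.2) and the change of measure in Section B.3.

For (b), apply (C.1) to the clipped loss. Its normalized values are at most $M/B=1/(2\tau s)$, so setting (I) or (II) applies according to the sign. Clipping lowers the normalized true error by an amount between $0$ and
$$\mathbf E\big(r_0^p-M/B\big)^+\le(B/M)^{q-1}\,\mathbf Er_0^{pq}\le2\tau s^{q-1}.$$
Restoring the unclipped true error therefore adds at most $2\tau Ns^q$ to (C.1). We conclude by (C.2) as before. ∎

### C.2 Proof of Corollary 3.2

For (a), take $\lambda=\sqrt N/R_*$ in (1) and use $v\le R_*^2$. This value of $\lambda$ is admissible for the reverse bound when $N\ge16$.

For (b), apply (1) for each integer $k\ge1$, with $\lambda=\sqrt{kN}/R_*$ and failure probability $\delta/(k(k+1))$. By a union bound, with probability at least $1-\delta$, all $k$ and $\rho$ satisfy
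$$E_\rho[\mathcal L-\hat{\mathcal L}_N]\le\frac{R_*\big(K+2\ln(k+1)\big)}{\sqrt{kN}}+\frac{\sqrt k\,E_\rho v}{2R_*\sqrt N}+\frac{(k+1)R_*}N.$$
The stated choice of $k$ satisfies $2K\le k\,E_\rho v/R_*^2\le2K+1$. Since $\frac12\sqrt{2K(2K+1)}\le K+\frac14$, the first two terms sum to at most
$$\sqrt{\frac{E_\rho v}{2KN}}\Big(2K+\frac14+2\ln(k+1)\Big).$$
The result follows from $\frac18+\ln(k+1)\le\ln(3k)$ and $k+1\le2k$. ∎

### C.3 Proof of Corollary 3.4

Let $c=\ln(1/\delta)/\lambda+6R_*^q(\lambda/N)^{q-1}+R_*/N$. With probability at least $1-2\delta$, Theorem 3.3(b) holds for both signs. The Gibbs posterior has a bounded density and minimizes $E_\rho\hat{\mathcal L}_N^M+\mathrm{KL}(\rho\|\pi)/\lambda$. Hence, on this event, every $\rho\in\mathcal M_\pi$ satisfies
$$E_{\hat\rho}\mathcal L\le E_\rho\hat{\mathcal L}_N^M+\frac{\mathrm{KL}(\rho\|\pi)}\lambda+c\le E_\rho\mathcal L+\frac{2\,\mathrm{KL}(\rho\|\pi)}\lambda+2c.$$
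Take the infimum over $\rho$. ∎

## Appendix D. Proof of Theorem 3.5

The examples below have $A_g=K_g=C_g=0$, so that $(y,u)=e_g$.

**(a)** We may assume $v=v(\theta)>0$. Choose $a=\sqrt{2\ln(1/\delta)/c}$ and let $N\to\infty$. By Lemma 2.5, a standard normal variable $Z$ satisfies
$$\mathbf P\big(\sqrt v\,Z>\sqrt{2c\ln(1/\delta)}\big)\le\delta.$$
As $\delta\to0$, the left-hand side is $\delta^{c/v+o(1)}$. Hence $c\ge v$.

**(b)** Let all $y(t)$ and $u(t)$ be independent uniform signs. For $k=1,\dots,m$, take the delay predictor $\hat y_k(t)=u(t-k)$. Use the loss $|y-\hat y|^p$ and the uniform prior. For $t\ge m$, predictor $k$ has loss $2^{p-1}(1-y(t)u(t-k))$.

The vectors $(y(t)u(t-k))_{k\le m}$ are stationary ergodic martingale differences with identity covariance. By [23] and the Cramér–Wold device,
$$\sqrt N\big(\mathcal L(k)-\hat{\mathcal L}_N(k)\big)_{k\le m}\ \Longrightarrow\ \mathcal N(0,vI_m),\qquad v=4^{p-1}.$$
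The maximum of $m$ independent standard normal variables, divided by $\sqrt{2\ln m}$, tends to 1 in probability. Take $\rho$ to be the point mass at a predictor with the largest gap. It has $\mathrm{KL}(\rho\|\pi)=\ln m$, and the claim follows.

**(c)** Let $T=\sqrt N(\mathcal L-\hat{\mathcal L}_N)/c$. The hypothesis says that $\mathbf P(T>1+x)\le e^{-x}$ for $x>0$. Thus $\mathbf Ee^{T/2}\le2e^{1/2}$ for every $N$.

Put $Y=\mathcal L-|y(0)|^p$, which is centered, and $\psi(x)=e^x-1-x\ge0$. By independence,
$$\mathbf Ee^{T/2}=\Big(1+\mathbf E\,\psi\Big(\frac Y{2c\sqrt N}\Big)\Big)^N\ge N\,\mathbf E\,\psi\Big(\frac Y{2c\sqrt N}\Big).$$
Fatou's lemma gives $\mathbf EY^2/(8c^2)\le2e^{1/2}$. Hence $\mathbf E|y(0)|^{2p}<\infty$.

**(d)** Since $|y(0)|^p\le N\hat{\mathcal L}_N$, the hypothesis implies that $|y(0)|^p$ has an exponential tail. By dominated convergence, (Exp) holds for large enough $\sigma$.

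**(e)** Put $\eta=\ln(1/\delta)/(2N)\in(0,1/2]$. Let $y(t)$ take each of the values $\pm\eta^{-1/(pq)}$ with probability $\eta/2$, and let it be zero otherwise. Then $\mathbf E|y(0)|^{pq}=1$ and $\mathcal L=\eta^{1-1/q}$. The empirical error is zero with probability $(1-\eta)^N>e^{-2\eta N}=\delta$. ∎
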